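# Deciding Relatedness: Polynomially many independence questions take Θ(log n / log log n) rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two variables are related if they are connected in the minimal Bayesian networks of a distribution. We determine, up to a constant factor, how many rounds of conditional independence questions are needed in the worst case to decide this for $n$ variables, when polynomially many questions are allowed. For every graphoid, $n^{2+o(1)}$ questions in $O(\log n/\log\log n)$ rounds suffice, and we construct distributions that force this many rounds. For any fixed number $r$ of rounds, the number of questions required is $\exp(n^{1/r+o(1)})$. The lower bounds hold for randomized procedures that are told exact entropies, even under the promise that relevance is transitive. The hard distributions have zero probabilities and finite domains that grow with $n$.

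## 1 Introduction

Before a large probabilistic model is built, one wants to split its variables into groups that can be modeled separately. Geiger and Heckerman [1993] showed that these groups can be read off any single minimal Bayesian network. Two variables are *related*, that is, connected in such a network, exactly when they are *coupled*, that is, when no partition into two independent sets separates them. For *transitive* distributions, both notions also agree with *relevance*, which is dependence given some set of other variables. Their examples of transitive distributions are the strictly positive binary ones and the regular Gaussian ones.

They point out that inspecting one network, instead of all of them, saves a great deal of work. We ask how much more can be saved. Suppose an expert answers questions of the form "is $X$ independent of $Y$ given $Z$?" and receives them in batches, or *rounds*. Building one minimal network in the obvious way takes about $n^2/2$ questions and $n-1$ rounds. For each of the two transitive families above, a single round of $n^2/2$ questions is enough. One might therefore hope that a few rounds are enough for every transitive distribution.

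We show that this hope fails, and we find the true order of growth. With $r$ rounds, deciding whether two given variables of a transitive distribution are related takes at least
$$\frac{1}{40n}\exp\left(\frac{n^{1/r}}{48r^3}\right)$$
questions in the worst case. Conversely, $r\,n^{\lceil n^{1/r}\rceil+1}$ questions find all the groups of any graphoid. With polynomially many questions, $(\frac14-o(1))\log n/\log\log n$ rounds are necessary. A second procedure needs only $(3+o(1))\log n/\log\log n$ rounds and $n^{2+o(1)}$ questions. The lower bounds use distributions with zeros, which is unavoidable, and with large finite domains. For one round we also prove an exponential bound with binary variables.

Earlier work on decomposition has concentrated on the total number of queries. Bixby, Cunningham and Topkis [1985] find the components of a polymatroid with $O(n^2)$ evaluations, and fewer queries suffice for hypergraphs [Chakrabarty and Liao, 2026] and matroids [Aprile and Ronco, 2026]. Korhonen et al. [2024] and Franquesa Monés et al. [2026] bound the number or size of the independence tests needed to learn a graphical model. We know of no earlier lower bound on the rounds needed to decide relatedness.

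Lower bounds on rounds are known for finding a basis of a matroid [Karp et al., 1988] and for minimizing a submodular function [Balkanski and Singer, 2020; Chakrabarty et al., 2021, 2022]. From this literature we take the plan of hiding a random structure that is uncovered one layer per round, and the use of geometrically decreasing weights. The bounds themselves do not carry over: minimization needs $\Omega(n/\log n)$ rounds, far more than our problem does. Our main task is to build a dependence that joins all the variables, yet whose later layers contribute exactly zero to every entropy the questioner is likely to request.

Section 2 gives the background and the model of questioning. Section 3 treats a single round. Section 4 presents the two procedures, and Section 5 constructs the hard distributions. Two properties of these distributions are verified in the appendices.

## 2 Graphoids and Questionnaires

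Let $U$ be a set of $n\ge2$ variables, two of which, $x$ and $y$, are distinguished. We write $XY$ for $X\cup Y$ and $u$ for $\{u\}$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise. Logarithms are natural unless a base is shown.

**Definition.** A *graphoid* over $U$ is a set of statements $I(X,Y\mid Z)$, with $X,Y,Z$ disjoint subsets of $U$, that contains every $I(X,\emptyset\mid Z)$, is symmetric in $X$ and $Y$, and satisfies
$$I(X,YW\mid Z)\iff I(X,Y\mid Z)\ \ \&\ \ I(X,W\mid ZY). \tag{1}$$

This is the convention of Geiger and Heckerman; many authors say semi-graphoid. Conditional independence in any distribution defines a graphoid. For finite-valued variables with joint entropy function $H$,
$$I(X,Y\mid Z)\iff H(XZ)+H(YZ)=H(XYZ)+H(Z). \tag{2}$$

**Definition.** A set $A\subseteq U$ is *detached* if $I(A,U\setminus A\mid\emptyset)$ holds. Distinct variables $u$ and $v$ are *coupled* if no detached set contains exactly one of them. They are *relevant* if $I(u,v\mid Z)$ fails for some $Z$. A graphoid or distribution is *transitive* if, for all distinct $u,v,w$, relevance of $u,v$ and of $v,w$ implies relevance of $u,w$.

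**Definition.** Order $U$ as $u_1,\dots,u_n$. For each $i$, choose an inclusion-minimal set $\pi_i\subseteq\{u_1,\dots,u_{i-1}\}$ given which $u_i$ is independent of its other predecessors, and draw links from $\pi_i$ to $u_i$. The result is a *minimal Bayesian network*.

We use the following results, which are Lemmas 2 and 5 and Theorems 6–8 and 11 of the cited article.

**Theorem 1** [Geiger and Heckerman, 1993]. *All minimal Bayesian networks of a graphoid have the same connected components, which we call blocks. Moreover:*

*(a) A set is detached iff it is a union of blocks. Hence two variables are coupled iff they share a block.*

*(b) Relevant variables share a block. In a transitive graphoid, any two variables that share a block are relevant.*

**Definition.** An *independence question* asks whether a statement $I(X,Y\mid Z)$ holds. An *entropy question* asks for the exact value of $H(Z)$. A *procedure with $r$ rounds and $q$ questions* submits $r$ lists of questions, of total length at most $q$. Each list may depend on the answers to the earlier lists and, if the procedure is randomized, on its coin tosses. The procedure *decides relatedness* for a class of distributions if, for each member of the class, it reports correctly with probability at least $2/3$ whether $x$ and $y$ share a block.

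By Equation 2, an independence question can be replaced by four entropy questions in the same round. We prove the upper bounds for deterministic procedures with independence questions, and the lower bounds for randomized procedures with entropy questions.

## 3 One Round

The first lemma records two standard facts.

**Lemma 2.** *For strictly positive distributions, one round of $\binom n2$ independence questions determines the blocks. The same holds for Gaussian distributions.*

**Proof:** In the positive case, join $u$ and $v$ when $I(u,v\mid U\setminus\{u,v\})$ fails. Under positivity the pairwise Markov property implies the global one [Lauritzen, 1996, Chapter 3], so each component of this graph is detached. In the Gaussian case, join $u$ and $v$ when $I(u,v\mid\emptyset)$ fails. The components are again detached, because uncorrelated groups of jointly Gaussian variables are independent. In both cases each component lies within a block by Theorem 1(b), and so it is a block. $\Box$

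Without positivity the situation changes, even for transitive binary distributions.

**Theorem 3.** *A one-round procedure that decides relatedness for all transitive binary distributions needs at least $2^{n-2}/3$ entropy questions.*

**Proof:** Partition $U$ into $A\ni x$ and $B\ni y$ uniformly at random. Let all variables in $A$ equal one fair bit $\beta$. Given $\beta$, let the variables in $B$ be uniform subject to their sum modulo 2 being $\varepsilon\beta$. This defines a distribution $P^\varepsilon$ for $\varepsilon=0,1$.

In both distributions, two members of $A$ are marginally dependent, and two members of $B$ are dependent given all other variables. In $P^0$ the set $A$ is detached. In $P^1$, any $u\in A$ and $v\in B$ are dependent given $B\setminus v$. Thus both distributions are transitive, and $x$ and $y$ are related only in $P^1$.

Measured in bits,
$$H^0(Z)=[Z\cap A\neq\emptyset]+|Z\cap B|-[B\subseteq Z],\qquad H^1(Z)=H^0(Z)+[Z=B].$$
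So the procedure must ask for $H(B)$ with probability at least $1/3$. Each question does so with probability at most $2^{-(n-2)}$. $\Box$

This example does not survive a second round, since the first round can identify $A$ and $B$. The next section shows that a similar gain is possible in every round, for every graphoid.

## 4 Merging Procedures

Two lemmas turn answers into pairs of variables that share a block.

**Definition.** Let $A=\{a_1,\dots,a_p\}$ and $U\setminus A=\{b_1,\dots,b_{n-p}\}$. To *probe* $A$ is to ask, in one round, the $p(n-p)$ questions
$$I(a_i,b_j\mid a_1\dots a_{i-1}\,b_1\dots b_{j-1}).$$
Any of these statements that fails is a *witness* for $A$.

**Lemma 4.** *A set is detached iff it has no witness. The variables $a_i$ and $b_j$ of a witness share a block.*

**Proof:** By Equation 1 and symmetry, $I(A,U\setminus A\mid\emptyset)$ is equivalent to the conjunction of the statements $I(a_i,U\setminus A\mid a_1\dots a_{i-1})$. Expanding each of these along $b_1,b_2,\dots$ gives the first claim. The second is Theorem 1(b). $\Box$

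**Lemma 5.** *If exactly one of $I(u,v\mid Z)$ and $I(u,v\mid Zw)$ holds, then $u$, $v$ and $w$ share a block.*

**Proof:** The variables $u$ and $v$ are relevant, so they lie in one block $B$. Take any $Y\subseteq U\setminus\{u,v\}$, and let $Y_1=Y\cap B$ and $Y_2=Y\setminus B$. Since $B$ is detached, Equation 1 gives $I(u,Y_2\mid Y_1)$ and $I(u,Y_2\mid Y_1v)$. By Equation 1 again, each of $I(u,v\mid Y_1)$ and $I(u,v\mid Y)$ is then equivalent to $I(u,vY_2\mid Y_1)$. The truth of $I(u,v\mid Y)$ therefore depends only on $Y\cap B$, which forces $w\in B$. $\Box$

Our procedures maintain a partition of $U$ into *clusters*, each contained in a block, starting from singletons. The statements about unions of clusters form a graphoid whose elements are the clusters. By Theorem 1(a), its blocks correspond to the original blocks. Lemmas 4 and 5 may thus be applied with clusters in place of variables.

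**Definition.** A *$k$-phase* merges clusters within blocks, so that every new cluster either is a block or contains at least $k$ old clusters.

A new cluster that is not a block consists of old clusters that are not blocks. Hence, after $j$ phases, every cluster is a block or has at least $k^j$ variables. Once $k^j\ge n$, the clusters are the blocks. For $k=2$ this is Borůvka's familiar method for graph components.

**Theorem 6.** *For every $r\ge1$, the blocks of any graphoid can be found deterministically in $r$ rounds with at most $r\,n^{\lceil n^{1/r}\rceil+1}$ independence questions.*

**Proof:** Let $k=\lceil n^{1/r}\rceil$. In one round, probe every nonempty set of fewer than $k$ clusters, and merge the two clusters of every witness. This takes at most $n^{k-1}\cdot n^2$ questions. A new cluster made of fewer than $k$ old ones was itself probed and had no witness, so it is a block. Each round is therefore a $k$-phase, and $r$ phases suffice. $\Box$

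With polynomially many questions, this method allows only constant $k$ and takes order $\log n$ rounds. To do better we replace the factor $n^k$ by about $2^k$. The tools are universal families [Kleitman and Spencer, 1973] and walks between two inputs of a Boolean function. Both are standard in the search for the attributes on which a function depends [Blum et al., 1995; Damaschke, 2000].

**Definition.** A family $\mathcal F$ of subsets of a ground set is *$k$-universal* if, whenever $X'\subseteq X$ and $|X|\le k$, some $F\in\mathcal F$ has $F\cap X=X'$.

On at most $n$ elements there is such a family of size at most $t=\lceil k2^k\log(2n)\rceil$. Indeed, it suffices to serve the pairs $(X,X')$ with $X$ of the largest permitted size, and there are at most $(2n)^k$ of these. A list of $t$ random sets misses a given pair with probability less than $e^{-t/2^k}\le(2n)^{-k}$.

**Theorem 7.** *The blocks of any graphoid can be found deterministically in $(3+o(1))\log n/\log\log n$ rounds with $n^{2+o(1)}$ independence questions.*

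**Proof:** We carry out a $k$-phase in three rounds. Treat the clusters as elements, and let $\mathcal F$ be a $k$-universal family on them.

1. Ask $I(u,v\mid F\setminus\{u,v\})$ for all pairs $u,v$ and all $F\in\mathcal F$. Join $u$ and $v$ if one of these statements fails. Call the components of the resulting graph *groups*.
2. Probe every group. For each group that is not detached, select one witness $\neg I(u,v\mid Z)$, with $u$ inside the group and $v$ outside.
3. For each selected witness and each $F\in\mathcal F$, walk from $Z$ to $F\setminus\{u,v\}$, changing the elements of the symmetric difference one at a time. Ask $I(u,v\mid Y)$ for every set $Y$ on the walk. Call an element a *switch* of the witness if changing it changes the answer on one of these walks.

Now merge each group, and merge $u$ and $v$ with all switches of their witness. By Theorem 1(b) and Lemmas 4 and 5, all merges stay within blocks.

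We claim that the set $X$ of switches of a selected witness has more than $k$ elements. Otherwise some $F\in\mathcal F$ has $F\cap X=Z\cap X$, and the walk for this $F$ changes no element of $X$. The walk begins at a failed statement. It ends at a true one, because $u$ and $v$ are in different groups. So it changes some switch, a contradiction.

A new cluster that is not a block contains a group that is not detached, and so contains more than $k$ old clusters. The three rounds thus form a $k$-phase, and they use $O(n^2t)$ questions. Take $k=\lceil\log n/\log\log n\rceil$. Then $t=n^{o(1)}$, and the number of phases is $\lceil\log n/\log k\rceil=(1+o(1))\log n/\log\log n$. $\Box$

## 5 Hard Transitive Distributions

We now show that the number of rounds in Theorem 7 is optimal up to a constant factor. We build a Boolean circuit with $r$ levels whose input is a set $Z\subseteq U$, and distributions in which $H(Z)$ is a sum of charges paid by the gates. The subcircuits at each level carry numerical types. When their outputs are sorted by type, every higher gate pays nothing. A questioner who does not yet know the wiring of a level will almost always find its outputs sorted.

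Fix integers $r,K\ge1$ with $(24r^3K)^r\le n$.

**Definition.** For $0\le\ell\le r$, the set $T_\ell$ of *types of level $\ell$* consists of the multiples of $2^\ell$ in $[0,2^r]$. For $\ell\ge1$, let $S_\ell=T_{\ell-1}\setminus T_\ell$.

Exactly one element of $S_\ell$ lies between any two consecutive elements of $T_\ell$, and $|T_\ell|\le2^r$ for $\ell\geq 1$. We can therefore fix a binary search tree $\Gamma_\ell$ with leaves $T_\ell$ and inner nodes $S_\ell$, in which every leaf has at most $r$ ancestors. For $a\in S_\ell$, let $L(a)$ be the set of leaves below $a$.

**Definition.** The *mass* of a type is given by $m(0)=m(2^r)=1$ and, successively for $\ell=r,\dots,1$,
$$m(a)=\sum_{\tau\in L(a)}m(\tau)\qquad(a\in S_\ell).$$
For $a\in S_\ell$, cut $[0,1]$ into consecutive intervals, one for each $\tau\in L(a)$ in increasing order, with lengths $m(\tau)/m(a)$. The interval $[\alpha,\alpha+\delta]$ assigned to $\tau$ is the *window* of $(a,\tau)$.

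**Definition.** Let $(a,\tau)$ have window $[\alpha,\alpha+\delta]$, and put
$$N=\lceil K/\delta^2\rceil,\qquad\theta=\lceil N(\alpha+\delta/2)\rceil,$$
so that $1\le\theta\le N$. An *$(a,\tau)$-gate* has one *core* input $b$ and $N$ *sample* inputs, whose sum we denote by $s$. Its *test* is $[s\ge\theta]$, which equals $[s/N\ge\alpha+\delta/2]$. If $\tau<a$, it is an *or-gate*, with output $b\vee[s\ge\theta]$. If $\tau>a$, it is an *and-gate*, with output $b\wedge[s\ge\theta]$.

**Definition.** A *unit* of level $0$ is a variable labeled with a type in $T_0$. For $\ell\ge1$ and $\tau\in T_\ell$, let $a_1,\dots,a_d$ be the ancestors of $\tau$ in $\Gamma_\ell$, from its parent up to the root. A unit of level $\ell$ and type $\tau$ consists of gates $g_1,\dots,g_d$ and pairwise disjoint units of level $\ell-1$, connected as follows.

- The gate $g_j$ is an $(a_j,\tau)$-gate. Its samples are the outputs of distinct units of level $\ell-1$ and type $a_j$.
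- The core input of $g_1$ is the output of a unit of level $\ell-1$ and type $\tau$, called the *core unit*.
- The core input of $g_{j+1}$ is the output of $g_j$. The output of the unit is that of $g_d$.

The gate $g_j$ has *level* $\ell$ and *height* $(\ell-1)r+j$.

For example, let $r=2$ and let $\Gamma_1$ have root $1$. The level-1 units of types $0$, $2$ and $4$ compute, respectively,
$$b\vee[\hat p_1\ge\tfrac18],\qquad\big(b\vee[\hat p_3\ge\tfrac13]\big)\wedge[\hat p_1\ge\tfrac12],\qquad\big(b\wedge[\hat p_3\ge\tfrac56]\big)\wedge[\hat p_1\ge\tfrac78],$$
where $\hat p_a$ is the mean of the unit's own samples of type $a$. If the three units see nearly the same means, their outputs are nonincreasing from left to right, whatever their core inputs are.

The masses are chosen so that a type that is sampled heavily has small units.

**Lemma 8.** *Two units of level $r$ together contain at most $(24r^3K)^r$ variables.*

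**Proof:** Every leaf of $\Gamma_\ell$ has at most $r$ ancestors, so the total mass of $T_{\ell-1}$ is at most $r+1$ times that of $T_\ell$. No mass exceeds the total mass of $T_1$, which is at most $2(r+1)^{r-1}\le(2r)^r$.

We claim that a unit of level $\ell$ and type $\tau$ has at most $A_\ell/m(\tau)^2$ variables, where $A_\ell=(2r)^{2r}(3rK)^\ell$. The bound on masses gives this for $\ell=0$. An $(a,\tau)$-gate has at most $2Km(a)^2/m(\tau)^2$ samples. By induction, they contain at most $2KA_{\ell-1}/m(\tau)^2$ variables in all. Counting at most $r$ gates and the core unit gives $(2rK+1)A_{\ell-1}/m(\tau)^2\le A_\ell/m(\tau)^2$. Finally, $2A_r\le(24r^3K)^r$. $\Box$

**Definition.** A *circuit* consists of two disjoint units of level $r$ on variables from $U$. One has type $0$ and output gate $x^*$, and the other has type $2^r$ and output gate $y^*$. The only variable of type $0$ is $x$, and the only variable of type $2^r$ is $y$. Variables not used in the circuit are *idle*. For $Z\subseteq U$, let $\varphi_Z(w)$ be the output of a variable, gate or unit $w$ when each variable $u$ is assigned $[u\in Z]$.

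A circuit is a forest in which every gate has at least two inputs, so it has fewer than $n$ gates.

**Definition.** A gate $g$ of height $h$ has *weight* $\lambda_g=(3n)^{r^2+1-h}$. Its two *prices* are
$$
\begin{array}{lll}
\text{or-gate:}&C_0=2s+b,&C_1=(2\theta-1)(1-b),\\[2pt]
\text{and-gate:}&C_0=(2N-2\theta+1)\,b,\quad&C_1=2(N-s)+1-b.
\end{array}\tag{3}
$$
Its *charge* is $c_g(Z)=\lambda_gC_o$, where the inputs and the output $o$ are evaluated by $\varphi_Z$.

**Theorem 9.** *There are a number $\gamma>0$ and a finite domain, depending only on $n$, $r$ and $K$, with the following property. For every circuit there are distributions $P^0$ and $P^1$ over $U$, with this domain for each variable, such that:*

*(a) The entropy function of $P^\varepsilon$ is*
$$H^\varepsilon(Z)=\gamma\Big(\sum_{u\in Z}\mu(u)+\sum_gc_g(Z)+\varepsilon\,\varphi_Z(y^*)\big(1-\varphi_Z(x^*)\big)\Big). \tag{4}$$
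*Here $\mu(u)=0$ for idle $u$. Otherwise $\mu(u)$ is determined by the gate that reads $u$ and by whether $u$ is its core input.*

*(b) Both distributions are transitive. The variables $x$ and $y$ are uncoupled in $P^0$ and relevant in $P^1$.*

Part (a) is proved in Appendix A and part (b) in Appendix B. It remains to show that the two distributions are hard to tell apart.

**Definition.** A set $Z$ is *$\ell$-sorted* if $\varphi_Z(w)\ge\varphi_Z(w')$ whenever $w$ and $w'$ are units of level $\ell$ in the circuit and $w$ has the smaller type.

**Lemma 10.** *If $Z$ is $k$-sorted, where $1\le k\le r$, then $H^0(Z)$ and $H^1(Z)$ both equal*
$$H_k(Z)=\gamma\Big(\sum_{u\in Z}\mu(u)+\sum_{g\text{ of level at most }k}c_g(Z)\Big).$$

**Proof:** Suppose $Z$ is $(\ell-1)$-sorted. Consider a unit of level $\ell$ and type $\tau$ whose core unit outputs $b$. We show, in order of height, that each of its level-$\ell$ gates outputs $b$ and has charge $0$.

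An or-gate with $b=1$ outputs $1$, and $C_1=0$. If $b=0$, all its samples are $0$, because their type exceeds $\tau$. It then outputs $0$, and $C_0=0$.

An and-gate with $b=0$ outputs $0$, and $C_0=0$. If $b=1$, all its samples are $1$, because their type is less than $\tau$. It then outputs $1$, and $C_1=0$.

So every unit of level $\ell$ agrees with its core unit, and $Z$ is $\ell$-sorted. By induction, all gates above level $k$ have charge $0$, and $Z$ is $r$-sorted. The latter gives $\varphi_Z(x^*)\ge\varphi_Z(y^*)$, so the last term of Equation 4 vanishes too. $\Box$

We now randomize the circuit. Start from any fixed circuit, and identify each unit with its output node. For each $\ell\ge1$ and $a\in S_\ell$, every unit of level $\ell-1$ and type $a$ fills exactly one sample position of a level-$\ell$ gate. Permute these units uniformly at random among these positions, independently for all $\ell$ and $a$. Let $W_\ell$ denote the permutations chosen for level $\ell$.

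Every outcome is again a circuit. The outputs of the level-$k$ units depend only on $Z$ and $W_1,\dots,W_k$. For $k\ge1$ the same is true of $H_k(Z)$.

**Lemma 11.** *Let $1\le k\le r$, and fix $Z$ and $W_1,\dots,W_{k-1}$. Over the choice of $W_k$, the probability that $Z$ is not $k$-sorted is at most $2ne^{-K/2}$.*

**Proof:** The outputs of the units of level $k-1$ are fixed. For $a\in S_k$, let $p_a$ be the fraction of those of type $a$ that output $1$. The samples of an $(a,\tau)$-gate are drawn uniformly without replacement from these units.

By Hoeffding's inequality [1963], the mean of $N$ such draws differs from $p_a$ by $\eta$ or more with probability at most $2e^{-2N\eta^2}$. Take $\eta=\delta/2$ and recall that $N\delta^2\ge K$. Except with probability $2ne^{-K/2}$, every gate of level $k$ satisfies
$$|s/N-p_a|<\delta/2. \tag{5}$$
We show that $Z$ is then $k$-sorted.

Let $w$ and $w'$ be units of level $k$ with types $\tau<\tau'$. For each common ancestor $a$ of $\tau$ and $\tau'$, each unit has a gate that samples type $a$. The windows $[\alpha,\alpha+\delta]$ and $[\alpha',\alpha'+\delta']$ of these gates satisfy $\alpha+\delta\le\alpha'$. If the test in $w'$ passes, Equation 5 gives $p_a>\alpha'\ge\alpha+\delta$. By Equation 5 again, the test in $w$ passes.

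At the lowest common ancestor $a$ we have $\tau<a<\tau'$. There $w$ has an or-gate, whose output is at least its test, and $w'$ has an and-gate, whose output is at most its test. So the gate in $w$ outputs at least as much as the gate in $w'$.

At each higher ancestor, $\tau$ and $\tau'$ lie on the same side. The two units then apply the same monotone operation, and both of its arguments are at least as large in $w$ as in $w'$. The inequality persists up to the root, giving $\varphi_Z(w)\ge\varphi_Z(w')$. $\Box$

**Theorem 12.** *Let $n\ge2$ and $r\ge1$. Suppose a procedure, possibly randomized, with $r$ rounds and $q$ entropy questions decides relatedness for all transitive distributions of $n$ finite-valued variables. Then*
$$q\ge\frac1{10n}\exp\left(\frac{n^{1/r}}{48r^3}\right).$$
*For independence questions, one quarter of this bound holds.*

**Proof:** Let $K=\lfloor n^{1/r}/(24r^3)\rfloor$. If $K=0$, the bound is less than $1$, and at least one question is clearly needed. So assume $K\ge1$, and draw a random circuit as above.

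Consider a *simulated run*, in which every question $Z$ of round $k$ is answered by $H_k(Z)$. We stop this run if the procedure's next step is undefined or would exceed $q$ questions. The questions of round $k$ in this run are determined by the coin tosses and $W_1,\dots,W_{k-1}$, which are independent of $W_k$. Apply Lemma 11 to each question and sum. With probability at least $1-2nqe^{-K/2}$, every question of every round $k$ is $k$-sorted.

In that event, Lemma 10 and induction on the rounds show that the simulated run coincides with the actual runs on both $P^0$ and $P^1$. The procedure then gives the same verdict on both.

By Theorem 9(b), however, it must report "related" with probability at least $2/3$ on $P^1$ and at most $1/3$ on $P^0$. Hence $2nqe^{-K/2}\ge1/3$. The bound follows from $K>n^{1/r}/(24r^3)-1$ and $6\sqrt e<10$. The statement for independence questions follows from Equation 2. $\Box$

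For fixed $r$, Theorems 6 and 12 place the logarithm of the optimal number of questions between $\Omega(n^{1/r})$ and $O(n^{1/r}\log n)$. For a polynomial number of questions we obtain the following.

**Theorem 13.** *Fix $C>2$. The least number of rounds in which $n^C$ independence questions can decide relatedness for all distributions of $n$ finite-valued variables lies between*
$$\Big(\frac14-o(1)\Big)\frac{\log n}{\log\log n}\qquad\text{and}\qquad\big(3+o(1)\big)\frac{\log n}{\log\log n}.$$
*These bounds hold for deterministic and for randomized procedures. They remain valid if entropy questions are used, and if the distribution is promised to be transitive.*

**Proof:** The upper bound is Theorem 7. For the lower bound we may assume $r\le\log n$. Theorem 12 gives $n^{1/r}\le48r^3\log(40n^{C+1})=O(\log^4n)$. Taking logarithms, $(\log n)/r\le(4+o(1))\log\log n$. $\Box$

Because the hard distributions are transitive, the lower bounds apply equally to relatedness, coupledness and relevance. They therefore apply to both of Geiger and Heckerman's criteria for admitting a variable to a local network of a similarity network.

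## 6 Summary

With polynomially many independence questions, the components of a minimal Bayesian network can be found in $O(\log n/\log\log n)$ rounds, using only the graphoid axioms. In the worst case, this many rounds are needed just to decide whether two given variables are connected. Strict positivity reduces the number of rounds to one. Transitivity, randomization and exact entropies, even together, save at most a constant factor.

Two questions remain open. The constant in Theorem 13 is determined only to lie between $1/4$ and $3$. Also, for two or more rounds our construction uses domains that grow with $n$, and we do not know how many rounds are needed for binary distributions with zeros.

## Appendix A: The Entropy Function

We prove Theorem 9(a). We first express the charges as a minimum cut, and then express the minimum cut as an entropy.

Given a circuit and $\varepsilon\in\{0,1\}$, form a directed network whose nodes are the variables and the gates. A gate $g$ *owns* the following arcs to and from its inputs, with capacities given as multiples of $\lambda_g$.

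| | each sample $\to g$ | $g\to$ each sample | core $\to g$ | $g\to$ core |
|---|---|---|---|---|
| or-gate | $2$ | none | $1$ | $2\theta-1$ |
| and-gate | none | $2$ | $2N-2\theta+1$ | $1$ |

If $\varepsilon=1$, add an arc $y^*\to x^*$ of capacity $1$. No arc joins two variables. The arcs between $g$ and any one of its inputs have total capacity at most $2N\lambda_g\le2n\lambda_g$.

A *labeling for $Z$* assigns $0$ or $1$ to each node, with each variable $u$ labeled $[u\in Z]$. Its *cost* is the total capacity of the arcs that lead from a node labeled $1$ to a node labeled $0$. Let $f^\varepsilon(Z)$ be the least cost. If $g$ has label $o$, the arcs it owns cost exactly $\lambda_gC_o$, with Equation 3 evaluated at the labels of its inputs.

**Lemma 14.** *The unique labeling of least cost is $\varphi_Z$. Hence*
$$f^\varepsilon(Z)=\sum_gc_g(Z)+\varepsilon\,\varphi_Z(y^*)\big(1-\varphi_Z(x^*)\big).$$

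**Proof:** From Equation 3,
$$C_0-C_1=\begin{cases}2s+2\theta b-2\theta+1&\text{for an or-gate,}\\2s+2(N-\theta+1)b-2N-1&\text{for an and-gate.}\end{cases}\tag{6}$$
In both cases this is an odd integer, and it is positive exactly when the gate's Boolean function equals $1$.

Suppose the label of some gate $g$ differs from the value of its Boolean function at the labels of its inputs. Changing the label of $g$ saves at least $\lambda_g$ on the arcs that $g$ owns.

If $g$ is read by a gate $g'$, the other arcs at $g$ are owned by $g'$. Since $g'$ has greater height, their total capacity is at most $2n\lambda_{g'}\le\frac23\lambda_g$. If $g$ is $x^*$ or $y^*$, the other arcs at $g$ have total capacity at most $1<\lambda_g$. In either case the change lowers the cost.

So in a labeling of least cost every gate is evaluated correctly, and the labeling is $\varphi_Z$. $\Box$

We use the representability of gammoids [Mason, 1972; see also Oxley, 2011] in the following form.

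**Theorem 15.** *Let $G$ be a finite directed graph with a set of target vertices. For a vertex set $E$, let $\rho(E)$ be the largest number of vertex-disjoint directed paths from $E$ to the targets, where paths of length zero are allowed. Over every sufficiently large finite field there are vectors $z_e$, one for each vertex $e$, such that $\rho(E)=\dim\operatorname{span}\{z_e:e\in E\}$ for all $E$.*

Replace each arc of the network by as many parallel arcs of capacity $1$ as its capacity. These arcs are the vertices of $G$. Draw an edge from $e$ to $e'$ when the head of $e$ is a gate and is also the tail of $e'$. The targets are the arcs that enter variables. Let $E_Z$ be the set of arcs incident to variables in $Z$, and let $\mu(u)$ be the number of arcs entering $u$.

**Lemma 16.** $\rho(E_Z)=\sum_{u\in Z}\mu(u)+f^\varepsilon(Z)$.

**Proof:** By the max-flow min-cut theorem, the network has $f^\varepsilon(Z)$ arc-disjoint paths from $Z$ to $U\setminus Z$. Passing to subpaths, we may assume that their inner nodes are gates. They yield disjoint paths in $G$ that use no arc entering $Z$. Adding a path of length zero at each arc entering $Z$ proves that $\rho(E_Z)$ is at least the stated value.

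Conversely, consider disjoint paths in $G$ from $E_Z$ to the targets. At most $\sum_{u\in Z}\mu(u)$ of them end at arcs entering $Z$. Each of the others starts at an arc leaving $Z$, because an arc entering $Z$ has no successor in $G$. These other paths are arc-disjoint walks in the network from $Z$ to $U\setminus Z$. Each crosses a minimum cut, so there are at most $f^\varepsilon(Z)$ of them. $\Box$

For given $n$, $r$ and $K$ there are finitely many networks, so one finite field $\mathbb F$ serves for all of them in Theorem 15. Let $\omega$ be a uniformly random linear functional on the span of the vectors $z_e$. Define $P^\varepsilon$ by giving each variable $u$ the value $(\omega(z_e))_{e\in E_u}$, padded with zeros to length $(3n)^{r^2+1}$. All variables then have the same domain, and idle variables are constant.

The joint value of $Z$ is uniform on a vector space of dimension $\rho(E_Z)$. Thus $H^\varepsilon(Z)=\gamma\rho(E_Z)$ with $\gamma=\log|\mathbb F|$. Lemmas 14 and 16 now give Equation 4. $\Box$

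## Appendix B: Transitivity

We prove Theorem 9(b). Let $U_x$ and $U_y$ be the sets of variables below $x^*$ and $y^*$. Idle variables are relevant to no other variable. For $\varepsilon=0$, Equation 4 is a function of $Z\cap U_x$ plus a function of $Z\cap U_y$. So $U_x$ is detached in $P^0$, and no variable in $U_x$ is relevant to one in $U_y$. It therefore suffices to prove two claims.

1. In both distributions, any two variables in $U_x$ are relevant, and so are any two in $U_y$.
2. In $P^1$, every $u\in U_x$ is relevant to every $v\in U_y$.

Given $u$ and $v$, we fix the membership in $Z$ of all other variables and regard $f^\varepsilon(Z)$ as a function $f(i,j)$ of $i=[u\in Z]$ and $j=[v\in Z]$. By Equation 2, $u$ and $v$ are relevant if some such choice makes
$$\Delta=f(1,0)+f(0,1)-f(0,0)-f(1,1)$$
nonzero.

Every gate is monotone, and it depends on each of its inputs because $1\le\theta\le N$. Since the circuit is a forest, two facts follow. Any node can be given either output, by placing all or none of the variables below it in $Z$. Also, if $u$ is at or below a node $w$, the other variables below $w$ can be fixed so that $\varphi_Z(w)=[u\in Z]$.

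For the second claim, arrange that $\varphi_Z(x^*)=i$ and $\varphi_Z(y^*)=j$. By Lemma 14, $f(i,j)$ is a function of $i$, plus a function of $j$, plus $j(1-i)$. Hence $\Delta=1$.

For the first claim, let $g$ be the lowest gate above both $u$ and $v$. Arrange that the inputs of $g$ leading to $u$ and $v$ equal $i$ and $j$. Set the remaining inputs so that $g$ outputs $0$ at $(i,j)=(0,0)$ and $1$ at $(1,1)$. To do this, take an assignment of inputs at which $g$ depends on the input leading to $u$, and use monotonicity. Fix the variables not below $g$ arbitrarily.

For $o=0,1$, let $R_o$ be the least cost of the arcs not owned by $g$ or by a gate below it, given that $g$ has label $o$. This number does not depend on $i$ or $j$. By Lemma 14, the minimum defining $f$ is unchanged if the nodes strictly below $g$ are required to carry the labels $\varphi_Z$. Therefore
$$f(i,j)=f_1(i)+f_2(j)+\min_{o\in\{0,1\}}\big(\lambda_gC_o(i,j)+R_o\big)$$
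for some functions $f_1$ and $f_2$.

Both prices are affine in $(i,j)$. By Equation 6, the term for $o=0$ minus the term for $o=1$ has the form
$$D(i,j)=d_0+d_1i+d_2j,\qquad d_1,d_2>0.$$
The optimal labeling is unique, and it labels $g$ with $0$ at $(0,0)$ and with $1$ at $(1,1)$. Hence $d_0<0<d_0+d_1+d_2$.

The minimum equals an affine function minus $\max(D,0)$, so
$$\Delta=(d_0+d_1+d_2)-\max(d_0+d_1,0)-\max(d_0+d_2,0).$$
Depending on the signs of $d_0+d_1$ and $d_0+d_2$, this equals $d_0+d_1+d_2$, $d_1$, $d_2$ or $-d_0$. All four are positive, so $u$ and $v$ are relevant. $\Box$
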